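\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Proof of the Estimation Rate for Sequential Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
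Sequential diffusion models generate a time series one coordinate at a time, conditioning on a window of the past. Cao, Chen, Han and Xu bound the total variation error of each step by $\tilde O(n^{-\beta/(4(d+\beta))})$ plus a truncation term, where $n$ is the sample size, $d$ the window length and $\beta$ the smoothness. Their proof rests on the construction of diffused local polynomials and of ReLU networks that implement them.

We give a short proof that needs neither. When diffusion time is measured by an angle, the noised density is as smooth in time and space together as the data density is in space, so the standard approximation theorem for H\"older functions applies directly. For $\beta\ge1$ we recover the bound with the same networks, loss and tuning. For $\beta<1$ we show that it fails with that tuning, and obtain the rate with another.
\end{abstract}

\section{Introduction}

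A simulator of time series should produce each value without looking at later ones. Cao, Chen, Han and Xu \cite{CCHX} achieve this by running one conditional reverse diffusion per coordinate. Their main result bounds the total variation error of each generated conditional law, first for a general score class \cite[Theorem 4.12]{CCHX} and then, with an explicit rate, for ReLU networks \cite[Corollary 4.14]{CCHX}.

Most of the work behind this result goes into approximating the score. Following Fu, Yang, Wang and Chen \cite{FYWC}, one expands the density in local polynomials, integrates each monomial against an expansion of the Gaussian kernel, and implements these integrals by a network. Pointwise bounds on the noised density and its score then control the error region by region. The construction is tailored to the kernel, which is singular at time zero. This suggests a question:
\begin{center}
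\emph{Does the rate follow from the ordinary approximation theory of H\"older functions?}
\end{center}
It does. Write the signal and noise coefficients at time $t$ as $\cos\theta$ and $\sin\theta$, and let $\varphi$ be the standard normal density. The noised version of a conditional density $p$ is
\[
p_t(x|z)=\int_\R p(x\cos\theta-w\sin\theta\,|\,z)\,\varphi(x\sin\theta+w\cos\theta)\dd w .
\]
The integrand has no singularity and is $\beta$-H\"older in $(\theta,x,z)$. Treating $\theta$ as one more input costs a dimension, and the rate has room for it.

\paragraph{Our work and contributions.}

{\bf (i) A direct route to the ReLU rate.}
The formula above (Lemma~\ref{lem:rotation}) replaces the diffused local polynomials. Corollary~\ref{cor:relu}(a) is the rate of \cite{CCHX} for the same estimator. Apart from textbook inequalities, we use only the time reversal of the Ornstein--Uhlenbeck process, Girsanov's theorem for bounded drifts, and the ReLU approximation of H\"older functions on a cube (Fact~\ref{fact:relu}). No lemma of \cite{CCHX} or \cite{FYWC} is used.

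{\bf (ii) Short proofs for general score classes.}
Theorems~\ref{thm:approx}, \ref{thm:est} and \ref{thm:dist} give Theorems 4.9, 4.11 and 4.12 of \cite{CCHX}, the last subject to (iii). They need no pointwise bound on the score, no separate treatment of low densities and no ghost sample.

{\bf (iii) The range $\beta<1$.}
The early-stopping estimate in \cite{CCHX} uses that the density is Lipschitz, although $\beta\ge1$ is not among the stated hypotheses. This restriction is necessary (Proposition~\ref{prop:rough}). Our bounds cover all $\beta>0$, with the correct early-stopping exponent. After retuning they give a faster rate than that of \cite{CCHX}, for every $\beta>0$ and every nonempty history (Corollary~\ref{cor:relu}(b)).

\paragraph{Related literature.}
We keep the outline of \cite{CCHX,FYWC}, including the approximation of the score by a clipped ratio, which goes back to Oko, Akiyama and Suzuki \cite{OAS}. The recent conditional analysis of Zhu \cite{Zhu} imports its score approximation from \cite{FYWC}. Chang et al.\ \cite{CJKS} obtain sharp conditional rates for nondegenerate compactly supported densities, again through local polynomials.

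Closest to our approach is the work of St\'ephanovitch, Aamari and Levrard \cite{SAL}. They also shorten the theory by proving regularity first and then applying a general approximation theorem. Their regularity concerns the score itself, for perturbations of strongly log-concave laws. Gao and Jiao \cite{GJ} use local analyticity of the denoiser. Both papers are unconditional, whereas here the history receives no noise and the density may vanish.

Several ingredients are known. Time is treated as an extra input in \cite{CHZW}, for Lipschitz scores. The angular parametrization is classical and is used for sampling in \cite{SH22}; our observation is that it gives joint H\"older regularity. Moment bounds on the score by Jensen's inequality appear, for instance, in \cite[Lemma 3.1]{GJ}. Our oracle inequality is the usual Bernstein argument; see \cite{YP,SAL} for versions for score matching, and \cite{XBX} for centering at a comparator. Forgetting of the initial law by the reverse process is studied in \cite{SCLLO}.

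\paragraph{Notations.}
For $\beta=q+\gamma$ with $q$ an integer and $\gamma\in(0,1]$, the norm $\|f\|_{\cH^\beta}$ is the sum of the sup norms of the derivatives of order at most $q$ and the $\gamma$-H\"older seminorms of those of order $q$. Put $b=\min(\beta,1)$. We identify densities with their laws, and $\Pi_I$ is the projection onto a closed interval $I$. Constants in $\lesssim$ and $O(\cdot)$ may depend on $h,d,\beta$ and the constants in the hypotheses, but not on $n$, $N$ or $t$. The symbol $\tilde O$ also hides logarithms.

\section{Problem Setup}

Let $(X^1,\dots,X^H)$ be a real time series. Fix $h$ and $k<h$, and put
\[
Y=X^h,\qquad Z=(X^k,\dots,X^{h-1}),\qquad d=h-k+1 .
\]
For $h=1$ we take $d=1$ and $Z$ empty. Let $p(y|z)$ be the conditional density of $Y$ given $Z=z$.

\paragraph{Forward process.}
Let $\mathrm dX_t=-\frac12X_t\dd t+\mathrm dW_t$ with $X_0=Y$ and $W$ independent of the series. At a fixed time,
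\[
X_t=\alpha_tY+\sigma_t\xi,\qquad \alpha_t=e^{-t/2},\qquad \sigma_t^2=1-e^{-t},
\]
where $\xi\sim\varphi$ is independent of $(Y,Z)$. Note that $\sigma_t^{-2}\le1+1/t$. Let $p_t(x|z)$ be the density of $X_t$ given $Z=z$, and let $\bar s(t,x,z)=\partial_x\log p_t(x|z)$ be its score. For $j=0,1$,
\begin{equation}\label{eq:kernel}
(\sigma_t\partial_x)^jp_t(x|z)=\frac1{\sigma_t}\int_\R p(y|z)\,\varphi^{(j)}\Big(\frac{x-\alpha_ty}{\sigma_t}\Big)\dd y .
\end{equation}
Dividing the two identities gives Tweedie's formula
\begin{equation}\label{eq:tweedie}
m_t:=\sigma_t\bar s(t,X_t,Z)=-\E[\xi\mid X_t,Z].
\end{equation}

\paragraph{Score matching.}
Fix $0<t_0\le1/2$ and $T\ge1$. The loss and the risk of a function $s(t,x,z)$ are
\begin{align*}
\ell_s(y,z)&=\frac1{T-t_0}\int_{t_0}^T\E_\xi\big|s(t,\alpha_ty+\sigma_t\xi,z)+\xi/\sigma_t\big|^2\dd t,\\
\cR(s)&=\frac1{T-t_0}\int_{t_0}^T\E\big|(s-\bar s)(t,X_t,Z)\big|^2\dd t .
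\end{align*}
By \eqref{eq:tweedie}, $\E\ell_s(Y,Z)$ equals $\cR(s)$ plus a constant independent of $s$. Let $\P_n$ denote the average over $n$ independent copies of $(Y,Z)$. The estimator $\hat s$ is a measurable minimizer of $\P_n\ell_s$ over a class $\cS$.

\paragraph{Sampling.}
Given $z$, let $\hat p(\cdot|z)$ be the law at time $r=T-t_0$ of
\begin{equation}\label{eq:sampler}
\mathrm dU_r=\big[\tfrac12U_r+\hat s(T-r,U_r,z)\big]\dd r+\mathrm d\bar W_r,\qquad U_0\sim\varphi .
\end{equation}
For this to make sense, members of $\cS$ are Borel, locally bounded, and such that \eqref{eq:sampler} does not explode. Every Lipschitz network qualifies. The algorithm of \cite{CCHX} runs \eqref{eq:sampler} for $h=1,\dots,H$, with $z$ read from the values already generated.

\section{Distribution Estimation Theory}\label{sec:theory}

The quantity to be bounded is
\[
\Err_h=\E\,\TV\big(\Law(Y\mid X^1,\dots,X^{h-1}),\,\hat p(\cdot|Z)\big),
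\]
where the expectation is over the training sample and an independent history. It also controls the whole path. Indeed, replacing the true conditional laws by the learned ones, one at a time starting from the last, bounds the expected total variation between the joint laws by $\sum_h\Err_h$.

The assumptions on the data are those of \cite[Assumptions 4.1, 4.2 and 4.5]{CCHX}, and are in force throughout.

\begin{assumption}[Data]\label{ass:data}\leavevmode
\begin{enumerate}
\item[(a)] $\E\,\TV\big(\Law(Y\mid X^1,\dots,X^{h-1}),\,p(\cdot|Z)\big)\le u(d)$.
\item[(b)] For every choice of $h$ and $k$ there are $C_1,C_2>0$ and $v\in\R^{d-1}$ with $p(y|z)\le C_1e^{-C_2(y-v^\top z)^2/2}$.
\item[(c)] As a function of $(y,z)$, $\|p\|_{\cH^\beta(\R^d)}\le B$.
\end{enumerate}
\end{assumption}

By (b) with $k=1$, each coordinate is a linear combination of earlier ones plus a sub-Gaussian variable. By induction all coordinates are sub-Gaussian. Hence so is $X_t$, and so is $m_t$ by \eqref{eq:tweedie} and Jensen's inequality. Thus there is $c>0$ such that, for all $r,t>0$,
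\begin{equation}\label{eq:tails}
\P\big(\max\{|Y|,|Y-v^\top Z|,\|Z\|_\infty,|X_t|,|m_t|\}>r\big)\lesssim e^{-2cr^2},\qquad \E m_t^4\le3 .
\end{equation}

Except in Section~\ref{sec:dist}, where $t_0$ and $T$ are free, we tie the parameters to a large number $N$:
\[
t_0=N^{-C_\sigma},\qquad T=C_\alpha\log N,\qquad R=C_R\sqrt{\log N},\qquad \eta=e^{-cR^2}.
\]
Here $C_\sigma,C_\alpha>0$ are arbitrary, and $C_R$ is large enough that $\eta\le N^{-\beta}$.

\subsection{Score Approximation}

We ask that $\cS$ contain a clipped ratio of approximations to $\partial_xp_t$ and $p_t$.

\begin{assumption}[Score class of accuracy $\epsilon\in(0,1{]}$]\label{ass:class}
Uniformly over $s\in\cS$, $|s(t,x,z)|\lesssim R/\sigma_t^2$ on $[t_0,T]\times\R^d$. Moreover, there are $s^\star\in\cS$, functions $f_0,f_1$ and closed intervals $I_t\supseteq[-R/\sigma_t,R/\sigma_t]$ such that, on $Q=[t_0,T]\times[-R,R]^d$,
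\[
|f_0-p_t|\lesssim\epsilon,\qquad |f_1-\sigma_t\partial_xp_t|\lesssim R\epsilon,\qquad
\Big|s^\star-\Pi_{I_t}\Big(\frac{f_1}{\sigma_t\max(f_0,\epsilon)}\Big)\Big|\lesssim\epsilon .
\]
\end{assumption}

Assumption 4.8 of \cite{CCHX} is the case where $\epsilon=BN^{-\beta}(\log N)^{(\beta+1)/2}$, $I_t$ is a half-line, and $f_0,f_1$ are diffused local polynomials. The envelope is stated there for $s^\star$ and used for the whole class. For ReLU networks we verify Assumption~\ref{ass:class} from scratch in Section~\ref{sec:relu}.

\begin{theorem}[Score approximation]\label{thm:approx}
Under Assumption~\ref{ass:class}, for all $t\in[t_0,T]$,
\[
\E\big|(s^\star-\bar s)(t,X_t,Z)\big|^2\lesssim\frac{R^3\epsilon}{\sigma_t^2}+\frac{R^2\eta}{\sigma_t^4}.
\]
\end{theorem}

With the value of $\epsilon$ just mentioned, this is $O(B\sigma_t^{-4}N^{-\beta}(\log N)^{2+\beta/2})$, the bound of \cite[Theorem 4.9]{CCHX}. Small denominators are harmless because the error is weighted by $p_t$.

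\begin{proof}
Put $D=\max(f_0,\epsilon)$ and $m=\sigma_t\bar s$. On $Q$ we have $|D-p_t|\lesssim\epsilon\le D$, and so $p_t\lesssim D$. At points of $Q$ where $|m|\le R$,
\[
\Big|\frac{f_1}D-m\Big|=\frac{|f_1-\sigma_t\partial_xp_t+m(p_t-D)|}{D}\lesssim\frac{R\epsilon}D .
\]
At these points $\bar s\in I_t$, so projecting onto $I_t$ does not increase the error. Therefore
\[
p_t\,|s^\star-\bar s|^2\lesssim p_t\epsilon^2+\frac{p_tR^2\epsilon^2}{\sigma_t^2D^2}\lesssim p_t\epsilon^2+\frac{R^2\epsilon}{\sigma_t^2}.
\]
Integrate over $|x|\le R$ and average over $Z$. This shows that the event $\{|X_t|,\|Z\|_\infty,|m_t|\le R\}$ contributes $O(R^3\epsilon/\sigma_t^2)$. By \eqref{eq:tails}, its complement has probability $O(\eta^2)$. By the envelope and Cauchy--Schwarz, the complement contributes $O(R^2\eta^2/\sigma_t^4+\eta/\sigma_t^2)$.
\end{proof}

\subsection{Score Estimation}

Let $G=\{(y,z):|y-v^\top z|\le R,\ \|z\|_\infty\le R\}$. Let $\cN(\delta)$ be the least size of a $\delta$-net of $\{\ell_s:s\in\cS\}$ in the sup norm on $G$.

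\begin{theorem}[Score estimation]\label{thm:est}
Under Assumption~\ref{ass:class}, for every $\delta>0$,
\[
\E\cR(\hat s)\lesssim\cR(s^\star)+\frac{\log N}{t_0}\Big(\frac{\log\cN(\delta)}n+\eta\Big)+\delta .
\]
\end{theorem}

The average of $\sigma_t^{-4}$ over $[t_0,T]$ is $O(1/t_0)$, so inserting Theorem~\ref{thm:approx} gives \cite[Theorem 4.11]{CCHX}. We center the loss at $s^\star$ instead of the unbounded true score, which keeps every variable in the proof bounded.

\begin{proof}
The envelope gives $0\le\ell_s\le M$ everywhere, with $M\lesssim(\log N)/t_0$. The loss is a squared $L^2$ norm in $(t,\xi)$, say $\ell_s(y,z)=\|s+\xi/\sigma_t\|_{y,z}^2$. Hence
\begin{equation}\label{eq:lip}
|\ell_s-\ell_{s'}|(y,z)\le2\sqrt M\,\|s-s'\|_{y,z}\qquad(s,s'\in\cS).
\end{equation}
Thus $V_s=(\ell_s-\ell_{s^\star})(Y,Z)$ satisfies
\[
|V_s|\le M,\qquad \E V_s=\cR(s)-\cR(s^\star),\qquad \E V_s^2\le8M\big(\cR(s)+\cR(s^\star)\big).
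\]
Let $\lambda=1/(16M)$. Since $e^{-a}\le1-a+a^2$ for $|a|\le1$,
\[
\E e^{-\lambda V_s}\le\exp\big(-\tfrac\lambda2[\cR(s)-3\cR(s^\star)]\big).
\]
By independence, $\Gamma(s)=\frac12[\cR(s)-3\cR(s^\star)]-\P_nV_s$ has $\E e^{n\lambda\Gamma(s)}\le1$. If $s_1,\dots,s_{\cN(\delta)}$ give a net, Jensen's inequality yields $\E\max_i\Gamma(s_i)\le\log\cN(\delta)/(n\lambda)$.

For some $i$ we have $|\ell_{\hat s}-\ell_{s_i}|\le\delta+M\mathbf 1_{G^c}$ everywhere. As $\P_nV_{\hat s}\le0$,
\[
\tfrac12[\cR(\hat s)-3\cR(s^\star)]\le\Gamma(\hat s)\le\max_i\Gamma(s_i)+\tfrac12\big(\delta+M\P(G^c)\big)+\delta+M\P_n(G^c).
\]
Take expectations and use $\P(G^c)\lesssim\eta$.
\end{proof}

\subsection{Distribution Estimation}\label{sec:dist}

The next bound holds for any score estimator.

\begin{theorem}[Distribution estimation]\label{thm:dist}
For all $0<t_0\le1/2$ and $T\ge1$,
\[
\Err_h\lesssim t_0^{b/2}\sqrt{\log(1/t_0)}+e^{-T}+\sqrt{T\,\E\cR(\hat s)}+u(d).
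\]
\end{theorem}

For $\beta\ge1$ this is \cite[Theorem 4.12]{CCHX}, with the power $d/2$ of the logarithm lowered to $1/2$ and no relative entropy hypothesis. The term $e^{-T}$ needs some care, since $\TV(p_T,\varphi)$ has order $e^{-T/2}$ already for a shifted Gaussian. The second factor $e^{-T/2}$ arises because the reverse process forgets its starting point.

\begin{proof}
By Assumption~\ref{ass:data}(a) and the triangle inequality, it suffices to compare $p$ with $p_{t_0}$, and $p_{t_0}$ with $\hat p$.

\emph{Early stopping.} Write $t=t_0$. By \eqref{eq:kernel}, $\alpha_tp_t(x|z)=\E_\xi\,p((x-\sigma_t\xi)/\alpha_t\,|\,z)$. Since $p$ is $b$-H\"older,
\[
p(x|z)-p_t(x|z)\le p(x|z)-\alpha_tp_t(x|z)\lesssim(t|x|+\sqrt t)^b .
\]
In $\TV(p,p_t)=\int(p-p_t)_+$, use this bound for $|x|\le r$ and the bound $p$ elsewhere. With $r$ a large multiple of $\sqrt{\log(1/t)}$, \eqref{eq:tails} gives
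\[
\E\,\TV\big(p(\cdot|Z),p_t(\cdot|Z)\big)\lesssim r(tr+\sqrt t)^b+\P(|Y|>r)\lesssim t^{b/2}\sqrt{\log(1/t)} .
\]

\emph{Score error.} Condition on the training sample and on $Z=z$, and drop $z$ from the notation. Let $P_x$ be the law of $X_{t_0}$ given $X_T=x$, and let $\hat P_x$ be the output law of \eqref{eq:sampler} started at $x$. Put $g(x)=\TV(P_x,\hat P_x)$.

By time reversal \cite{HP}, $(X_{T-r})_{r\le T-t_0}$ solves the equation in \eqref{eq:sampler} with $\bar s$ in place of $\hat s$. Start both equations at $x$ and stop them on leaving a bounded interval, where both drifts are bounded. By Girsanov's theorem, the relative entropy of the true stopped path with respect to the learned one is at most $\frac12\int_{t_0}^T\E[|\hat s-\bar s|^2(t,X_t)\mid X_T=x]\dd t$. Apply Pinsker's inequality, let the interval grow to $\R$, and average over $x$:
\begin{equation}\label{eq:girsanov}
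\Big(\int p_Tg\Big)^2\le\int p_Tg^2\le\frac14\int_{t_0}^T\E|\hat s-\bar s|^2(t,X_t)\dd t .
\end{equation}

\emph{Initialization.} Put $\rho(x)=\TV(P_x,p_{t_0})$ and $\Delta=|\sqrt\varphi-\sqrt{p_T}|$. Since $\int(\varphi-p_T)=0$,
\[
\hat p-p_{t_0}=\int p_T(x)(\hat P_x-P_x)\dd x+\int(\varphi-p_T)(x)(\hat P_x-p_{t_0})\dd x .
\]
Now $\TV(\hat P_x,p_{t_0})\le\min(1,g+\rho)$ and $|\varphi-p_T|\le\Delta^2+2\Delta\sqrt{p_T}$. The product of these two bounds is at most $2\Delta^2+p_T(g+\rho)^2$. As $g\le1$,
\[
\TV(\hat p,p_{t_0})\le3\int p_Tg+2\int\Delta^2+2\int p_T\rho^2 .
\]
The squared Hellinger distance $\int\Delta^2$ is at most $\KL(p_T\|\varphi)$. By Pinsker's inequality, $\int p_T\rho^2$ is at most the mutual information $I(X_{t_0};X_T)$. The sum of these two quantities is explicit. With $q=e^{-(T-t_0)}\le e^{-1/2}$,
\begin{align*}
\KL(p_T\|\varphi)+I(X_{t_0};X_T)&=\E\,\KL\big(\Law(X_T\mid X_{t_0})\,\|\,\varphi\big)\\
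&=\tfrac12\big(q\,\E X_{t_0}^2-q-\log(1-q)\big)\lesssim e^{-T}\big(1+\E[Y^2\mid Z=z]\big).
\end{align*}
Average over $Z$ and the sample, using \eqref{eq:girsanov} and Jensen's inequality. We obtain
\begin{equation}\label{eq:smoothed}
\E\,\TV\big(\hat p(\cdot|Z),p_{t_0}(\cdot|Z)\big)\lesssim e^{-T}+\sqrt{T\,\E\cR(\hat s)},
\end{equation}
and the theorem follows.
\end{proof}

\subsection{Example: ReLU Network}\label{sec:relu}

Enlarge $C_R$ so that $\eta\le t_0N^{-\beta}$. We use the class that \cite{CCHX} takes from \cite[(2.7)]{FYWC}. It consists of the ReLU networks $s(t,x,z)$ with $|s|\le C\sqrt{\log N}/\sigma_t^2$ on $[t_0,T]\times\R^d$ whose depth, width, number of nonzero weights and largest absolute weight are at most
\[
L=C\log^4N,\qquad \mathsf W=CN^d\log^7N,\qquad K=CN^d\log^9N,\qquad \kappa=e^{C\log^4N},
\]
respectively. Biases count as weights, and $C$ is a sufficiently large constant. We quote one result on networks.

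\begin{fact}[{\cite[Theorem 5]{SH20}; see also \cite{Yar}}]\label{fact:relu}
Fix an integer $r\ge1$ and $\gamma>0$. If $\|f\|_{\cH^\gamma([0,1]^r)}\le1$ and $J\ge2$, then some ReLU network of depth $O(\log J)$ with $O(J\log J)$ nonzero weights, all in $[-1,1]$, is uniformly within $O(J^{-\gamma/r})$ of $f$. The constants depend only on $r$ and $\gamma$.
\end{fact}

The following lemma makes it applicable. Let $\theta_t=\arccos(e^{-t/2})$, so that $\alpha_t=\cos\theta_t$ and $\sigma_t=\sin\theta_t$.

\begin{lemma}[Joint smoothness in the angle]\label{lem:rotation}
For $j=0,1$ there is a function $F_j$ on the box $[0,\pi/2]\times[-R,R]^d$ such that
\[
|F_j(\theta_t,x,z)-(\sigma_t\partial_x)^jp_t(x|z)|\lesssim N^{-\beta}\quad\text{on }Q,
\]
and such that $\|F_j\|_{\cH^\beta}\lesssim R^{\beta+1}$ after the box is rescaled to $[0,1]^{d+1}$.
\end{lemma}

\begin{proof}
Let $y=x\cos\theta-w\sin\theta$ and $y'=x\sin\theta+w\cos\theta$. For $\theta=\theta_t$, changing the variable in \eqref{eq:kernel} from $y$ to $w$ gives
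\[
(\sigma_t\partial_x)^jp_t(x|z)=\int_\R p(y|z)\,\varphi^{(j)}(y')\dd w .
\]
Define $F_j(\theta,x,z)$ as the same integral over $|w|\le C'R$. By Cauchy--Schwarz,
\[
(y-v^\top z)^2+y'^2\ge\big(y'\cos\theta-(y-v^\top z)\sin\theta\big)^2=(w+v^\top z\sin\theta)^2 .
\]
So Assumption~\ref{ass:data}(b) bounds the integrand by $O(e^{-c'(w+v^\top z\sin\theta)^2})$ for some $c'>0$. Since $|v^\top z|\lesssim R$, the omitted part is $O(N^{-\beta})$ for a large constant $C'$.

For fixed $|w|\le C'R$, the integrand is the composition of the fixed $\cH^\beta$ function $(y,y',z)\mapsto p(y|z)\varphi^{(j)}(y')$ with a smooth map on the unit cube. The derivatives of this map, of each fixed order, are $O(R)$. By the chain rule the integrand has $\cH^\beta$ norm $O(R^\beta)$. Integration in $w$ adds a factor $O(R)$.
\end{proof}

\begin{proposition}[Accuracy and size of the class]\label{prop:relu}
The ReLU class satisfies Assumption~\ref{ass:class} with $\epsilon=R^{\beta+1}N^{-\beta d/(d+1)}$. Moreover, $\log\cN(N^{-\beta})\lesssim N^d\log^{17}N$.
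\end{proposition}

\begin{proof}
Call a network \emph{small} if it has depth $O(\log N)$ and $O(N^d\log^2N)$ nonzero weights, each of size $N^{O(1)}$. Once unused units are deleted, a small network meets the four size limits. A bounded number of small networks can be composed or run in parallel within a small network, passing values on by $a=a_+-(-a)_+$. Maxima and projections are computed exactly.

\emph{Scalar operations.} Fix $A>0$. We claim that small networks compute, within $N^{-A}$, the product on $[-N^A,N^A]^2$ and the functions $1/t$, $1/\sigma_t$ and $\theta_t$ on $[N^{-A},N^A]$. For the product, rescale and use Fact~\ref{fact:relu} with $J=N$ and $\gamma=6A+2$. If $\psi$ is one of the three functions and $\tau_i=2^iN^{-A}$, then
\[
\psi(t)=\psi(\tau_0)+\sum_{0\le i\le2A\log_2N}\big[\psi\big(\tau_i\Pi_{[1,2]}(t/\tau_i)\big)-\psi(\tau_i)\big].
\]
Each $\psi$ is holomorphic and $O(1+1/\operatorname{Re}t)$ on $\operatorname{Re}t>0$. By Cauchy's estimates, $\psi(\tau_i\,\cdot)$ has $\cH^{2A+1}([1,2])$ norm $O(N^A)$. Fact~\ref{fact:relu} with $J=N$ approximates each summand within $O(N^{-A-1})$, which proves the claim.

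\emph{The network $s^\star$.} Fact~\ref{fact:relu} with $r=d+1$, $\gamma=\beta$ and $J=N^d$ gives small networks within $O(\epsilon)$ of $F_0$ and $F_1$. Feed them the computed value of $\theta_t$, projected onto $[0,\pi/2]$, and call the outputs $f_0$ and $f_1$. Since $F_j$ is $b$-H\"older, on $Q$ we have
\[
|f_j-(\sigma_t\partial_x)^jp_t|\lesssim\epsilon+R^{\beta+1}N^{-Ab}+N^{-\beta}\lesssim\epsilon
\]
for large $A$. Let $s^\star$ evaluate
\[
\frac1{\sigma_t}\cdot\Pi_{[-R,R]}\Big(f_1\cdot\frac1{\max(f_0,\epsilon)}\Big)
\]
by the scalar operations above. On $Q$, the functions $f_j$ and all factors are bounded by a power of $N$ independent of $A$, so the evaluation error is at most $\epsilon$ for large $A$. The projection ensures $|s^\star|\le2R/\sigma_t$ on all of $[t_0,T]\times\R^d$. Hence $s^\star\in\cS$.

\emph{Covering.} Pad all hidden layers to the same width. Suppose two networks have the same depth and their weights differ by at most $\zeta\le1$. By induction on the layers, their outputs differ by at most $\zeta L(2\kappa\mathsf W)^L(1+\|(t,x,z)\|_\infty)$. By \eqref{eq:lip}, their losses differ on $G$ by at most $\zeta e^{O(\log^8N)}$. This is at most $N^{-\beta}$ for some $\zeta$ with $\log(1/\zeta)\lesssim\log^8N$. Sort $\cS$ by depth, by the positions of the nonzero weights, and by their values on a grid of mesh $\zeta$. There are at most $L(CL\mathsf W^2\kappa/\zeta)^K$ cells. One member from each nonempty cell gives a net of logarithmic size $O(K\log^8N)$.
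\end{proof}

\begin{corollary}[Distribution estimation with ReLU networks]\label{cor:relu}
For the ReLU class,
\[
\Err_h\lesssim n^{-a}(\log n)^{\max\{3+\beta/2,\,19\}/2}+u(d)
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] $\beta\ge1$, \ $a=\dfrac{\beta}{4(d+\beta)}$, \ $N=n^{1/(d+\beta)}$, \ $t_0=n^{-2a}$, \ $T=a\log n$;
\item[(b)] $\beta>0$, \ $a=\dfrac{\beta}{2(d+1+\beta+\max(\beta,1))}$, \ $N=n^{2a(d+1)/(\beta d)}$, \ $t_0=n^{-2a/b}$, \ $T=a\log n$.
\end{enumerate}
\end{corollary}

Part (a) gives \cite[Corollary 4.14]{CCHX}, whose logarithmic exponent is $\max\{d,3+\beta/2,19\}/2$. Summing over $h$ gives the bound on the joint law \cite[Corollary 4.15]{CCHX}. The exponent in (b) exceeds $\beta/(4(d+\beta))$ whenever $d\ge2$, that is, throughout the range $k<h$ of Corollary 4.14 there.

\begin{proof}
We have $\int_{t_0}^T\sigma_t^{-2}\dd t\lesssim\log N$, $\int_{t_0}^T\sigma_t^{-4}\dd t\lesssim1/t_0$ and $\eta\le t_0N^{-\beta}$. So Theorems~\ref{thm:approx} and \ref{thm:est} and Proposition~\ref{prop:relu} give, for every $\beta>0$,\footnote{With $N=n^{1/(d+\beta)}$, this also gives the intermediate risk bound \cite[Corollary 4.13]{CCHX} when $C_\sigma\ge\beta/(d+1)$. We do not reprove that bound for smaller $C_\sigma$; the distribution estimate uses only $C_\sigma=\beta/2$.}
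\begin{equation}\label{eq:risk}
T\,\E\cR(\hat s)\lesssim N^{-\beta d/(d+1)}(\log N)^{3+\beta/2}+\frac{N^d}{nt_0}(\log N)^{19}.
\end{equation}
In both cases $N^d/(nt_0)=n^{-2a}$ and $t_0^{b/2}=e^{-T}=n^{-a}$. In (a), $N^{-\beta d/(d+1)}\le N^{-\beta/2}=n^{-2a}$, which is why the extra dimension is free. In (b), $N^{-\beta d/(d+1)}=n^{-2a}$. Now apply Theorem~\ref{thm:dist}.
\end{proof}

\appendix
\section{Necessity of the Smoothness Restriction in Section \ref{sec:theory}}

This appendix is not used in the proofs above.

\begin{proposition}[Rough densities]\label{prop:rough}
Let $0<\beta<1$. There is a series satisfying Assumption~\ref{ass:data} with $H=h=d=2$ and $u(2)=0$ for which the tuning of Corollary~\ref{cor:relu}(a) gives
\[
\Err_2\gtrsim\big(t_0/\log(1/t_0)\big)^{\beta/2},\qquad\text{although}\qquad e^{-T}+\sqrt{T\,\E\cR(\hat s)}=\tilde O(\sqrt{t_0}).
\]
This holds for the ReLU class, and for any class consisting of a single network as in \cite[Assumption 4.8]{CCHX}.
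\end{proposition}

Read without the restriction $\beta\ge1$, Theorem 4.12 and Corollary 4.14 of \cite{CCHX} would give $\Err_2=\tilde O(\sqrt{t_0})$ here.

\begin{proof}
Let $X^1\sim\varphi$, and let $Y=X^2$ be independent of $X^1$ with density
\[
p(y)\propto\varphi(y)\sum_{i\ge0}2^{-i\beta}\big(1+\cos(2^iy)\big).
\]
The sum is bounded, and it is $\beta$-H\"older because $\sum_i2^{-i\beta}\min(2,2^ir)\lesssim r^\beta$. So Assumption~\ref{ass:data} holds and $\KL(p\|\varphi)<\infty$.

Let $\omega$ be the least power of two with $e^{-\omega^2\sigma_{t_0}^2/2}\le t_0$. Then $\omega\asymp\sqrt{\log(1/t_0)/t_0}$ and $|\E\cos(\omega X_{t_0})|\le t_0$. The Fourier transform of $\varphi$ is positive, so every term of the series contributes nonnegatively to $\E\cos(\omega Y)$. The term with $2^i=\omega$ contributes at least a constant times $\omega^{-\beta}$. Hence $\TV(p,p_{t_0})\gtrsim\omega^{-\beta}$ for small $t_0$.

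Here $t_0=N^{-\beta/2}$ and $e^{-T}=\sqrt{t_0}$. Also $T\,\E\cR(\hat s)=\tilde O(t_0)$, by \eqref{eq:risk} for the ReLU class and by Theorem~\ref{thm:approx} for a single network. Finally, \eqref{eq:smoothed} gives $\Err_2\ge\TV(p,p_{t_0})-\tilde O(\sqrt{t_0})$, and the first term dominates because $\beta<1$.
\end{proof}

\end{document}
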